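# Tuning Strategic Robustness in Time-Varying Linear Quadratic Games Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategically robust linear quadratic games of Velasevic, Lanzetti, and Mazumdar, a penalty $m$ sets the level of robustness, and one Riccati recursion gives the equilibrium at a feasible level. We show that this tractability does not extend to choosing $m$. Consider finite-horizon games with time-varying rational data, written in binary, whose robust players share one level. Approximating the smallest feasible level is NP-hard, even within an almost exponential factor. This holds for three players and a scalar state, and for two players and two states. In the remaining case of two players and a scalar state, bisection works if only one player is robust. With twice as many states as in the hard cases, it is also NP-hard to approximate the level of first breakdown or the best attainable social cost. Finally, we construct a fixed time-invariant game whose feasible levels form $2^{\Theta(T)}$ intervals at horizon $T$.

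## I. Introduction

Strategically robust dynamic games [1] model agents who distrust each other's feedback policies. Each robust agent plans against an adversary that may perturb the other agents' inputs at a quadratic price $m$. The Nash game corresponds to $m=\infty$, and lowering $m$ strengthens the adversary. In the linear quadratic case, the equilibrium for a given $m$ follows from coupled Riccati equations, provided that they do not break down.

A designer must still choose $m$. In $\mathcal H_\infty$ control, the analogous choice is routine: the feasible attenuation levels form a half-line, whose endpoint is found by bisection [3]. The experiments in [1] suggest a similar picture. There, equilibria exist on one interval of levels, and a sweep of this interval reveals a "free lunch", that is, levels with lower social cost than the Nash equilibrium. One may therefore hope to strengthen the main theorem of [1] to an efficient tuning procedure.

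We show that this is impossible in general, unless P = NP. A change in one player's effort alters the incentives of all players at earlier stages. With three players, this effect can fold the axis of robustness levels onto itself, and repeated folding encodes exponentially many combinatorial choices in one number.

> **Contributions.** For time-varying games with a shared robustness level, we prove that three quantities are NP-hard to approximate in fixed dimension: the smallest feasible level, the level of first breakdown, and the best social cost. With one robust player, we classify the first problem by dimension: bisection applies for two players and one state, and every other case with at least two players is NP-hard. We also show that the feasible set of a time-invariant game can have exponentially many components, which is optimal in fixed dimension up to the constant in the exponent.

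**Related work:** Strategic robustness originates in static games [4]. The extended version [2] of [1] treats open-loop and infinite-horizon games and gives conditions under which their equilibria can be computed. In [5], a tuned level attains the social optimum in a charging example. In the static aggregative games of [6], the shared reward is monotone in the degree of risk aversion. To our knowledge, the complexity of choosing the level has not been established.

Our view of the Riccati recursion as a nonlinear dynamical system follows [7], which reports cycles and non-convergence numerically for Nash games. The classical hardness results in robust control [8] let the dimension and the number of parameters grow. Here, the dimension is fixed and there is one parameter. Encoding an NP-hard problem in one variable goes back at least to Plaisted [9], and coding orbits of a folding map by sign sequences is standard [10]. Our contribution is to realize such maps in the equilibrium recursion and to derive the reductions from them.

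## II. Feasible levels of robustness

There are $N$ players, a state $x_t\in\mathbb R^n$, and dynamics $x_{t+1}=A_tx_t+\sum_jB_t^ju_t^j$ with given $x_0$. The realized cost of player $i$ is
$$J^i=\|x_T\|_{Q_T^i}^2+\sum_{t=0}^{T-1}\big(\|x_t\|_{Q_t^i}^2+\|u_t^i\|_{R_t^i}^2\big),\qquad Q_t^i\succeq0,\quad R_t^i\succ0.$$
The players in a set $\mathcal R\ni1$ are robust. Each of them faces an adversary that adds $\omega_t$ to the other players' inputs and maximizes $J^i-m\sum_t\|\omega_t\|^2$. This is the model of [1] with $S_t^i=0$ and $M_t^i=mI$. The experiments there take $\mathcal R=\{1\}$ or $\mathcal R=\{1,\dots,N\}$.

Put $\theta=1/m$, and let $\theta_i=\theta$ for $i\in\mathcal R$ and $\theta_i=0$ otherwise. Let $B^{-i}$ stack the other players' input matrices. Starting from $P_T^i=Q_T^i$, write $P^i=P^i_{t+1}$, omit the index $t$ on the data, and compute
$$
\begin{aligned}
\Omega^i&=I-\theta_i(B^{-i})^\top P^iB^{-i},&
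\tilde P^i&=P^i+\theta_iP^iB^{-i}(\Omega^i)^{-1}(B^{-i})^\top P^i,\\
\Xi&=I+\textstyle\sum_jB^j(R^j)^{-1}(B^j)^\top\tilde P^j,&
F&=\Xi^{-1}A,\\
K^i_t&=-(R^i)^{-1}(B^i)^\top\tilde P^iF,&
P_t^i&=Q^i+(K_t^i)^\top R^iK_t^i+F^\top\tilde P^iF.
\end{aligned}\tag{1}
$$

**Definition 1** (feasible level). A level $m\in(0,\infty]$ is *feasible* if, at every stage, all $\Omega^i$ are positive definite and $\Xi$ is invertible. The set of feasible levels is $\mathcal F$.

Theorem 1 of [1] states that, at a feasible level, the policies $u_t^i=K_t^ix_t$ form the unique subgame-perfect strategically robust equilibrium. Recursion (1) is the recursion of [1] with the adversaries eliminated. Indeed, $\Omega^i\succ0$ is the concavity hypothesis of [1], and it gives
$$\max_\omega\ \|y+B^{-i}\omega\|_{P^i}^2-m\|\omega\|^2=\|y\|^2_{\tilde P^i}.$$
For the nominal next state $y$, the remaining first-order conditions are $R^iu^i+(B^i)^\top\tilde P^iy=0$, which reduce to $\Xi y=Ax$. The convexity hypothesis is automatic because $P^i\succeq0$. Since $\tilde P^i\succeq P^i$, the realized cost-to-go is at most $\|x_t\|^2_{P_t^i}$.

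We study
$$m_-=\inf\mathcal F,\qquad m_+=\sup\big((0,\infty)\setminus\mathcal F\big),\qquad \rho(m)=\frac{\sum_iJ^i\text{ at the equilibrium of level }m}{\text{minimum of }\sum_iJ^i\text{ over all inputs}},$$
with $\sup\emptyset=0$. Thus $m_-$ marks the most robust feasible design, $m_+$ the first breakdown when moving away from Nash, and $\rho$ the inefficiency. Unlike in $\mathcal H_\infty$ control, $m_-$ and $m_+$ can differ.

**Example 1** (motivating). Two robust players control
$$x_1=x_0+3u_0^1,\qquad x_2=x_1+u_1^1,\qquad x_3=x_2+u_2^2.$$
Each pays for their own squared inputs. In addition, player 1 pays $x_3^2$ and player 2 pays $x_2^2$. The last two stages are feasible exactly when $m>1$, and they give $P_1^2=m(m-1)/(2m-1)^2$. The first stage requires $9P_1^2<m$, that is, $(4m-5)(m-2)>0$. Hence $\mathcal F=(1,5/4)\cup(2,\infty]$. Feasibility returns at small $m$ because a very robust player 1 works hard enough to shield player 2.

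**Remark 1** (breakdown). In all our constructions, $\Xi$ is invertible whenever all $\Omega^i\succ0$, so only concavity can fail. If $\Omega^i$ has a negative eigenvalue, the adversary drives the cost of player $i$ in that subgame to $+\infty$, whatever the inputs at that stage.

## III. Hardness of tuning and structure of the feasible set

An instance of PARTITION consists of positive integers $w_1,\dots,w_\ell$. It is a yes-instance if $\langle\sigma,w\rangle=0$ for some $\sigma\in\{\pm1\}^\ell$. The problem is NP-complete [11]. We write $|G|$ for the bit length of a game with rational data.

**Theorem 1** (hardness of tuning). *Fix $N\ge2$ and $n\ge1$ with $(N,n)\ne(2,1)$, and fix any set $\mathcal R\ni1$. From a PARTITION instance and an integer $\Delta\ge3$ in binary, one can construct in polynomial time the following $N$-player games with time-varying rational data.*

*(i) A game with $n$ states, in which $m_-<2$ for a yes-instance and $\Delta\le m_-<\infty$ for a no-instance.*

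*(ii) A game with $2n$ states, in which $m_+\ge\Delta$ for a yes-instance and $\mathcal F=(1,\infty]$ for a no-instance.*

*(iii) A game with $2n$ states, $\mathcal F=(1,\infty]$, and $\rho(\infty)\ge\Delta$. For a yes-instance, some feasible level has $\rho(m)\le1+1/\Delta$. For a no-instance, every feasible level has $\rho(m)\ge\Delta$.*

*Consequently, for each $\delta\in(0,1/2)$ and in these dimensions, it is NP-hard to approximate $m_-$ or $\inf_{\mathcal F}\rho$ within a factor $2^{|G|^{1-\delta}}$, or $m_+$ within a factor $2^{|G|^{1/2-\delta}}$.*

Parts (i) and (ii) rule out an efficiently computable, even loosely accurate, threshold for the hypotheses of [1, Theorem 1], unless P = NP. Part (iii) shows that the free lunch can remove almost all of an arbitrarily large inefficiency, and that detecting this is hard even when $\mathcal F$ is known.

With one robust player, the case excluded from Theorem 1 behaves like $\mathcal H_\infty$ control.

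**Proposition 2** (threshold). *If $N=2$, $n=1$, and $\mathcal R=\{1\}$, then $\mathcal F=(m_-,\infty]$. Hence $m_-=m_+$ can be located by bisection, with one run of (1) per step.*

The loss of the threshold structure does not require time-varying data, or coefficients that grow with the horizon.

**Theorem 3** (fragmentation). *There is a two-player, four-state game with fixed time-invariant data and a fixed terminal cost such that, for $\mathcal R=\{1\}$ and for $\mathcal R=\{1,2\}$, the set $\mathcal F$ has at least $2^{T/2-2}$ connected components at each horizon $T\ge3$. The set of levels feasible for all horizons has infinitely many components. Conversely, for fixed numbers of players, states, and inputs, $\mathcal F$ always has at most $2^{O(T)}$ components.*

Theorem 1 uses coefficients of exponentially varying magnitude, so it does not establish strong NP-hardness. It also does not cover levels tuned separately for each player or stage. We leave open the complexity for time-invariant data, and for two robust players with a scalar state, where Example 1 already defeats bisection.

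## IV. Proofs

### A. Proof of Theorem 1

Players and states with zero dynamics and state cost can be added freely. It therefore suffices to treat $(N,n)=(3,1)$, where we set $\lambda=4$, and $(N,n)=(2,2)$, where we set $\lambda=8$. We first make the recursion fold, then encode PARTITION, and finally assemble the games.

Stages are listed **backward in time**, in the order in which (1) visits them. Unspecified matrices $B^i,Q^i$ are zero, and unspecified $R^i$ equal one. In the lemmas, $\theta\in[0,1)$ is arbitrary, and implied constants are absolute.

#### 1) A folding map inside the recursion

When $P^i=p_ie_1e_1^\top$ for all $i$, we call the numbers $p_i$ the *values*. The *move* $(j;a,s,b;q)$ is the stage with
$$A=ae_1e_1^\top,\qquad B^j=be_1,\qquad R^j=b^2/s,\qquad Q^i=q_ie_1e_1^\top.$$
By (1), it is feasible exactly when $\theta_ib^2p_i<1$ for all $i\ne j$. With $\tilde p_i=p_i/(1-\theta_ib^2p_i)$, it performs the simultaneous update
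$$p_j\leftarrow q_j+\frac{a^2p_j}{1+sp_j},\qquad p_i\leftarrow q_i+\frac{a^2\tilde p_i}{(1+sp_j)^2}\quad(i\ne j).\tag{2}$$
For a general $P\succeq0$, we have $Pe_1e_1^\top P\preceq P_{11}P$. Thus an adversary acting through $be_1$ gives
$$P\preceq\tilde P\preceq P/(1-\theta b^2P_{11})\qquad\text{if }\theta b^2P_{11}<1.\tag{3}$$

**Lemma 4** (transfer). *Suppose there are at least two states. Let $i\neq j$ and $\phi(y)=\nu+\mu/(1+sy)$, where $s>0$ and $|\mu|,|\nu|,s,1/s\le\Gamma$ for some $\Gamma\ge3$. Put $\eta=\Gamma^{-7}$. There are two stages that are feasible whenever all values other than $p_j$ are at most $3$. They replace $p_i$ by $\phi(p_j)^2+O(\Gamma^4\eta^2)$, replace $p_j$ by a number in $[1,1+\Gamma\eta^2]$, and keep any other value at most $3$.*

*Proof.* The first stage has no inputs, $A=e_1e_1^\top$, and $Q^i=cc^\top$, where $c=(\mu/\eta)e_1+\nu e_2$. It adds $cc^\top$ to $P^i$. The second has
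$$A=(\eta e_1+e_2)e_1^\top,\qquad B^j=\eta^2e_1,\qquad R^j=\eta^4/s,\qquad Q^j=e_1e_1^\top.$$
Then $F=\big(\frac{\eta}{1+sp_j}e_1+e_2\big)e_1^\top$. The new value of $j$ is $1+\eta^2p_j/(1+sp_j)$. Since $\eta^4P^i_{11}\le2\Gamma^2\eta^2$, (3) shows that the new value of $i$ is
$$\big(1+O(\Gamma^2\eta^2)\big)\Big(\phi(p_j)^2+\frac{\eta^2p_i}{(1+sp_j)^2}\Big).$$
The error bound follows from $|\phi|\le2\Gamma$. Any other value becomes at most $6\eta^2$. ∎

Let $Z$ be a sufficiently large integer and $\Lambda=\log Z$. Call the values *normal* if $p_1\ge1/Z$ and $1\le p_i\le1+Z^{-2}$ for $i\ge2$. Their *signal* is $\zeta=\min\{\log p_1,\Lambda\}$.

**Lemma 5** (folding). *Let $\alpha,\beta\in[Z^{-1/8},1]$ be rationals with $O(\log Z)$ bits. There is a sequence of at most eight stages with $O(\log Z)$-bit data, called the $(\alpha,\beta)$-block, that is feasible on all normal values and returns normal values. Their signal $\zeta'$ satisfies*
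$$\Big|\zeta'-\min\big\{\Lambda,\ \lambda\log(\alpha e^\zeta+\beta e^{-\zeta})\big\}\Big|\le1/Z.\tag{4}$$

*Proof.* Put $z=p_1$, $g=\alpha z+\beta/z$, and $\varepsilon=Z^{-5}$. Write $\approx$ for equality up to a factor $1+O(Z^{-2})$. We show that the new value $z'$ of player 1 satisfies
$$\min\{z',Z\}\approx\min\{g^\lambda,Z\}.\tag{5}$$
This implies (4), because $g^\lambda\geq Z$ whenever $z\ge Z$. It also gives $z'\ge1/Z$, because $g^\lambda\ge(2Z^{-1/8})^\lambda\ge16/Z$. We will use
$$\min\{Z,(\varepsilon+y)^{-2}\}\approx\min\{Z,y^{-2}\}\qquad(y>0).\tag{6}$$

*Three players.* The players move in turn, always with $b=\varepsilon^2$. In each move below, the other players' incoming values are at most $2\varepsilon^{-2}$. Hence the move is feasible and $\tilde p_i\approx p_i$.

1. The move $(1;1/\varepsilon,1/\varepsilon,b;0)$ gives $p_1\le1/\varepsilon$ and $p_2\approx p_3\approx(\varepsilon+z)^{-2}\approx z^{-2}\le Z^2$.

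2. The move $(2;1/\alpha,\beta/\alpha,b;(\varepsilon^{-2},0,0))$ gives
$$p_1\approx\varepsilon^{-2},\qquad p_3\approx\frac{z^{-2}}{(\alpha+\beta z^{-2})^2}=g^{-2},\qquad p_2\approx\Big(1+\frac{\beta}{\alpha z^2}\Big)p_3.$$
In particular, $p_3\le Z$ and $p_2\le Z^3p_3$.

3. The move $(3;1,1/\varepsilon,b;(0,1,1))$ gives $z'\approx(\varepsilon+g^{-2})^{-2}$. The new value of player 3 lies in $[1,1+\varepsilon]$. That of player 2 exceeds one by
$$\frac{\varepsilon^2\tilde p_2}{(\varepsilon+p_3)^2}\le\frac{\varepsilon\tilde p_2}{4p_3}\le Z^{-2}.$$

Now (6) gives (5).

*Two players.* Apply four transfers $1\to2\to1\to2\to1$ with $\Gamma=Z^6$ and
$$\phi_1(y)=\frac y{1+\varepsilon y},\quad \phi_2(y)=\frac{\alpha y-\beta}{\alpha y+\beta},\quad \phi_3(y)=\frac{1-y}{4\alpha\beta(1+\varepsilon y)},\quad \phi_4(y)=\frac1{\varepsilon+y}.$$
Put $\hat z=\phi_1(z)$ and $\hat g=\alpha\hat z+\beta/\hat z$. Without errors, the first two outputs are $\hat z^2$ and $1-4\alpha\beta\hat g^{-2}\in[0,1]$. The third is $\approx\hat g^{-4}$, and the fourth is $\approx(\varepsilon+\hat g^{-4})^{-2}$, which is at least $1/Z$.

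Each $\phi_k^2$ is $4\Gamma^3$-Lipschitz on $[0,\infty)$, so the total absolute error is $O(\Gamma^{13}\eta^2)=O(Z^{-6})$. If $z\le Z$, then $\hat g\approx g$. Otherwise, both $\hat g^8$ and $g^8$ exceed $Z$. Again (6) gives (5), and the last transfer leaves $p_2\in[1,1+Z^{-2}]$. ∎

Call the $(7/8,1/8)$-block an *amplifier*. Concavity of the logarithm gives $\log(\frac78e^\zeta+\frac18e^{-\zeta})\ge\frac34\zeta$. The map in (4) is also $8$-Lipschitz and, for this block, fixes zero. Hence an amplifier satisfies
$$|\zeta'|\le8|\zeta|+1/Z,\qquad\text{and}\qquad \zeta'\ge\min\{\Lambda-1,2\zeta\}\ \text{ if }\zeta\ge1/Z.\tag{7}$$

#### 2) Encoding PARTITION

Let $W=\sum_kw_k$, and let $C$ be a sufficiently large absolute constant. Choose the least positive integer $d$ such that
$$D=2^d,\quad r=\lceil\log_2(300W^2d)\rceil\quad\text{satisfy}\quad D\ge C\Delta\,8^{\ell+r}.$$
Then $d=O(\ell+\log W+\log\Delta)$. Set $Z=D^9$ and $L=\log D$, so that $\Lambda=9L$.

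We build two chains of folds. Each accepts only signals near one of $2^\ell$ points indexed by sign vectors $\sigma$. Corresponding points of the two chains differ by a multiple of $\langle\sigma,w\rangle$.

**Lemma 6** (separation). *One can construct in polynomial time two sequences $\mathcal T_0,\mathcal T_w$ of $\ell+r+1$ blocks with the following property. Apply both to the same normal values, with signal $\zeta_0$, and let $z^0,z^w$ be the resulting values of player 1.*

*(a) For a no-instance, and for any instance if $\zeta_0=0$, we have $\max\{z^0,z^w\}\ge Z/3$.*

*(b) For a yes-instance, there is $\zeta^*\in[2L/3,4L/3]$, independent of $\theta$, such that $\zeta_0=\zeta^*$ implies $\max\{z^0,z^w\}\le2$.*

*Proof.* Put $\tau=\lambda^{-\ell}/W$. For $v\in\{0,w\}$ and $1\le k\le\ell$, let
$$c_k=L+\tau\lambda^{k-1}v_k\in[L,L+1].$$
Compute rationals $\alpha_k$ with $O(d)$ bits and $|\log\alpha_k+c_k|\le1/D$. The sequence $\mathcal T_v$ consists of the $(\alpha_k,\alpha_k)$-blocks for $k=1,\dots,\ell$, one $(1/2,1/2)$-block, and $r$ amplifiers. Let $\zeta_k$ be the signal after $k$ blocks. For $k\le\ell$, (4) gives
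$$|\zeta_k-f_k(\zeta_{k-1})|\le9/D,\qquad f_k(\zeta)=\min\big\{\Lambda,\lambda(\log(2\cosh\zeta)-c_k)\big\}.\tag{8}$$
The difference $\log(2\cosh\zeta)-|\zeta|$ lies in $[0,e^{-2|\zeta|}]$. It is therefore at most $1$ always, and at most $1/D$ if $|\zeta|\ge L/2$. For $\sigma\in\{\pm1\}^\ell$, define $\Sigma(\sigma)=L\sum_k\sigma_k\lambda^{1-k}$.

*Step 1: A small signal $\zeta_\ell$ determines a sign vector.* By (8), if $|\zeta_{k-1}|\notin[L/2,3L/2]$, then $|\zeta_k|>3L/2$. Suppose that $|\zeta_\ell|\le1/(4W)$. Then $|\zeta_k|\in[L/2,3L/2]$ for all $k<\ell$. The truncation in (8) is inactive, and $|\zeta_{k-1}|$ is within $4/D$ of $c_k+\zeta_k/\lambda$. Set $\sigma_k=\prod_{j<k}\operatorname{sign}\zeta_j$. Substituting successively gives
$$\big|\zeta_0-\Sigma(\sigma)-\tau\langle\sigma,v\rangle\big|\le\lambda^{-\ell}|\zeta_\ell|+6/D<\tau/2.\tag{9}$$

*Step 2: Two small signals give a partition.* Suppose that $|\zeta_\ell|\le1/(4W)$ in both sequences, with sign vectors $\sigma$ for $v=w$ and $\sigma'$ for $v=0$. By (9),
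$$|\Sigma(\sigma)-\Sigma(\sigma')+\tau\langle\sigma,w\rangle|<\tau.$$
If the sign vectors first differ at index $k$, then
$$|\Sigma(\sigma)-\Sigma(\sigma')|\ge\tfrac43L\lambda^{1-k}>2\lambda^{-\ell}\ge\tau W+\tau,$$
a contradiction. Hence $\sigma=\sigma'$, and the integer $\langle\sigma,w\rangle$ is zero.

*Step 3: Proof of (a).* By Steps 1 and 2, one of the sequences has $|\zeta_\ell|>1/(4W)$. Since $\log\cosh y\ge y^2/4$ for $|y|\le1$, its next signal satisfies
$$\zeta_{\ell+1}\ge\frac1{16W^2}-\frac1Z\ge\frac1{32W^2}\geq\frac1Z.$$
We have $2^r/(32W^2)\ge\Lambda$. By (7), the final signal is at least $\Lambda-1$, so the final value is at least $Z/3$.

*Step 4: Proof of (b).* Choose $\sigma$ with $\langle\sigma,w\rangle=0$ and $\sigma_1=1$. Put $\zeta^*=\Sigma(\sigma)\in[2L/3,4L/3]$. For either sequence, set $\sigma_0=1$ and
$$\bar\zeta_k=\sigma_k\sum_{j=k+1}^\ell\sigma_j\lambda^{k+1-j}c_j\quad(k<\ell),\qquad \bar\zeta_k=0\quad(k\ge\ell).$$
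Then $\bar\zeta_0=\zeta^*$. For $1\le k\le\ell$, we have $|\bar\zeta_{k-1}|=c_k+\bar\zeta_k/\lambda\ge L/2$, and so $|f_k(\bar\zeta_{k-1})-\bar\zeta_k|\le8/D$. The maps of the remaining blocks fix zero. All maps are $8$-Lipschitz, so
$$|\zeta_k-\bar\zeta_k|\le8|\zeta_{k-1}-\bar\zeta_{k-1}|+17/D$$
throughout. If $\zeta_0=\zeta^*$, the final signal is at most $3\cdot8^{\ell+r+1}/D\le\log2$. ∎

#### 3) Assembling the games

Start from terminal values $(1,0,\dots,0)$ and apply the move $(2;1,1,1;(0,1,\dots,1))$. This move is feasible exactly when $m>1$, and it returns normal values with $p_1=1/(1-\theta)$. Follow it by $\mathcal T_v$, and call the resulting game $G_v$. Its feasible set is $(1,\infty]$. The signal entering $\mathcal T_v$ is zero at $m=\infty$. For a yes-instance, it equals $\zeta^*$ at some $m\in(1,2)$.

Call the move $(2;1,1,1/2;0)$ the *test*. If $m>1$ and the values other than $p_1$ are at most $3$, the test is feasible exactly when $p_1<4m$.

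*Part (i).* Follow each of $G_0$ and $G_w$ by the test. Join the two games in time by a stage with $A=0$, no inputs, and $Q^1=e_1e_1^\top$. This stage resets the values to $(1,0,\dots,0)$. The combined game has
$$\mathcal F=\{m>1:\ \max\{z^0(m),z^w(m)\}<4m\}.$$
By Lemma 6, $m_-<2$ for a yes-instance, and $m_-\ge Z/12\ge\Delta$ for a no-instance. Both $z^v$ are continuous at $\theta=0$, so all sufficiently large levels are feasible.

*Part (ii).* In each $G_v$, insert $2d$ amplifiers between the initial move and $\mathcal T_v$. The signal $\zeta_0$ entering $\mathcal T_v$ is the same for both $v$ and is continuous in $\theta$. By (7), it is at least $\min\{\Lambda-1,D\}\geq 2L$ at $\theta=1/D$. At $\theta=D^{-7}$, it is at most $D^6(2D^{-7}+1/Z)\le1$. For a yes-instance, it therefore equals $\zeta^*$ at some level $m^*\in(D,D^7)$.

Run the two games side by side, with block-diagonal data, so that (1) decouples. Add a stage without inputs and with $A=(e_1+e_{n+1})e_1^\top$. Now $p_1=z^0+z^w$, and the other values are at most $3$. Apply transfers $1\to2\to1$ with $\Gamma=Z^6$ and maps $Z/(3(1+y))$ and $Zy/(Z+y)$. Their total error is less than one. Thus the resulting $p_1$ is at most $2$ if $z^0+z^w\ge Z/3$, and at least $Z$ if $z^0+z^w\le4$.

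Finish with the test. For a no-instance, $\mathcal F=(1,\infty]$. For a yes-instance, $m^*$ is infeasible because $Z>4m^*$, and hence $m_+\ge D\ge\Delta$.

*Part (iii).* Let $b=1/(2D)$. Follow the original $G_v$ by the moves
$$(1;1,1,b;(D^2,0,\dots,0)),\qquad (2;1,D,b;(D,0,\dots,0)),$$
which take place at times $1$ and $0$. The values at time $1$ satisfy
$$p_1\le D^2+1,\qquad (1+z^v)^{-2}\le p_i\le2(1+z^v)^{-2}\quad(i\ge2).$$
Both moves are feasible for all $m>1$. From $x_0=e_1$, the equilibrium reaches $x_1=\chi e_1$, where $\chi=1/(1+Dp_2)$. The control cost at time $0$ is $(1-\chi)^2/D$. Since values bound realized costs, the social cost $J_v$ satisfies
$$D+D^2\chi^2\le J_v\le D+D^2\chi^2+6.$$
If $z^v\le2$, then $\chi\le9/D$ and $J_v\le D+87$. If $z^v\ge Z/3$, then $\chi^2\ge1/2$ and $J_v\ge D^2/2$. The optimal social cost lies in $[D,D+1/D]$, since player 2 can send the state to zero at cost $1/D$.

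Run these two games side by side, so that social costs and optima add. If both $z^v\le2$, then $\rho\le1+87/D\le1+1/\Delta$. If either is at least $Z/3$, then $\rho\ge D/5\ge\Delta$. Lemma 6 gives all claims of (iii).

*Approximation factors.* Let $\kappa$ be the bit length of the PARTITION instance. The games in (i) and (iii) have size $O((\ell+r)d)$. For $\Delta=2^{\kappa^k}$, this is $O(\kappa^{k+1})$, and a fixed integer $k>1/\delta$ gives $|G|^{1-\delta}=o(\log\Delta)$. The game in (ii) has size $O(d^2)$, and $\Delta=2^\kappa$ gives $|G|^{1/2-\delta}=o(\log\Delta)$. In each case, the stated approximation would decide PARTITION. ∎

### B. Proof of Proposition 2

We use the standard comparison argument for planar competitive maps [12]. Put $s_i=B^i(R^i)^{-1}(B^i)^\top\ge0$. Then $\Xi\ge1$, and (1) becomes
$$p_i\leftarrow Q^i+A^2\frac{\tilde p_i(1+s_i\tilde p_i)}{(1+s_1\tilde p_1+s_2\tilde p_2)^2},\qquad \tilde p_1=\frac{p_1}{1-\theta\|B^2\|^2p_1},\qquad \tilde p_2=p_2.$$
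The update of player $i$ is nonincreasing in $\tilde p_j$ for $j\ne i$. With $y_k=s_k\tilde p_k$, its derivative in $\tilde p_i$ is
$$A^2\,\frac{1+y_1+y_2+2y_1y_2}{(1+y_1+y_2)^3}\ge0.$$
Decrease $\theta$ from a feasible value. By backward induction, $p_1$ weakly decreases and $p_2$ weakly increases at every stage. The only constraint, $\theta\|B^2\|^2p_1<1$, is preserved. Finally, $\theta=0$ is feasible, and feasibility is an open condition. ∎

### C. Proof of Theorem 3

*Step 1: The game.* The state is $(\xi_1,\dots,\xi_4)$, player 1 controls $u$, and player 2 controls $(v_1,v_2)$. For a small constant $\eta>0$, let
$$\xi_1^+=\eta\xi_3+\eta^2u+v_1,\qquad \xi_2^+=\eta\xi_3,\qquad \xi_3^+=\eta\xi_1+\eta^2v_2,\qquad \xi_4^+=\eta\xi_1.$$
The running costs of players 1 and 2 are
$$4\eta^{-2}(2\xi_3-\xi_4)^2+\eta^4u^2,\qquad \eta^{-2}(2\xi_1-\xi_2)^2+\eta^{-4}v_1^2+\eta^4v_2^2.$$
The terminal costs are the same state costs, plus $\xi_1^2$ for player 1 and $\xi_3^2$ for player 2.

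Let $\theta<1$. We claim that, with $k$ steps to go,
$$P^1=Q^1+\operatorname{diag}(z_k,0,a_k,0),\qquad P^2=Q^2+\operatorname{diag}(b_k,0,y_k,0),$$
where $z_k,y_k\ge0$ and $a_k,b_k\in[0,1]$. This holds initially, with $z_0=y_0=1$.

Given this form, the next stage splits into a part driven by $\xi_3$ and a part driven by $\xi_1$. As in (3), perturbations of $u$ and $v_2$ inflate the corresponding blocks by at most a factor $1+O(\eta^2)$. Perturbations of $v_1$ require $\theta z_k<1$ and replace $z_k$ by $\tilde z_k=z_k/(1-\theta z_k)$. The matrix $\Xi$ is then upper triangular with positive diagonal, so $\theta z_k<1$ is the only feasibility condition. Solving (1) gives
$$\xi_1^+=\frac{1+O(\eta^2)}{1+\tilde z_k}\,\eta\xi_3,\qquad \xi_3^+=\frac{\eta\xi_1}{1+y_k},$$
with $\eta^2u=-\tilde z_k\xi_1^+$, $\eta^2v_2=-y_k\xi_3^+$, and $v_1=O(\eta^3)\xi_3$. Put $\psi(y)=(1-y)^2/(1+y)^2$. Substitution yields $a_{k+1},b_{k+1}=O(\eta^2)$ and
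$$y_{k+1}=\psi(\tilde z_k)+O(\eta^2),\qquad z_{k+1}=4\psi(y_k)+O(\eta^2),$$
uniformly in $k$ and $\theta$. This proves the claim.

The map $\psi$ is Lipschitz on $[0,\infty)$. We can therefore fix $\eta$ so small that $z_1\le1/64$ and, wherever the recursion is defined,
$$|z_{k+2}-\Psi(\tilde z_k)|\le\frac1{200},\qquad \Psi(y)=4\psi(\psi(y))=\frac{16y^2}{(1+y^2)^2}.\tag{10}$$

*Step 2: Doubling the components.* By (10), if $z_k\le1/64$ or $\tilde z_k\ge64$, then $z_{k+2}\le1/64$. Hence odd indices never cause a breakdown. If $z_{2k}\le1/64$, the level is feasible for every horizon. If $\theta z_{2k}>1$, it is infeasible for every $T>2k$.

A *$k$-interval* is a closed subinterval of $[1/2,1)$ on which $z_{2k}$ is defined as a function of $\theta$, with $z_{2k}\le1/64$ at one end (the *safe* end) and $\theta z_{2k}>1$ at the other (the *bad* end). The interval $[1/2,63/64]$ is a $1$-interval, because $\tilde z_0$ runs from $2$ to $64$ and $\Psi(2)=64/25$.

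In a $k$-interval, move from the safe end toward the first point where $\theta z_{2k}=1$. Along the way, $\tilde z_{2k}$ varies continuously from at most $1/63$ to $+\infty$. Let $\theta'$ and $\theta''$ be the first points where it equals $1$ and $64$. Since $\Psi(1)=4$, the segment from the safe end to $\theta'$ and the segment from $\theta'$ to $\theta''$ are both $(k+1)$-intervals. The new safe end $\theta''$ lies between the bad point $\theta'$ and the old bad end.

By induction, there are $2^{k-1}$ $k$-intervals with disjoint interiors, whose safe ends are pairwise separated by points that are infeasible for all $T>2k$. Taking $k=\lfloor(T-1)/2\rfloor$ gives the lower bound. Safe ends remain feasible for every horizon, so letting $k\to\infty$ gives the second claim.

*Step 3: Upper bound.* Assume that $\mathcal F$ is nonempty. In fixed dimensions, one step of (1) is a rational map of bounded degree in $(P^1,\dots,P^N,\theta)$. Thus the leading principal minors of all $\Omega^i$ and the determinants of all $\Xi$ are $O(T)$ nonzero rational functions of $\theta$, each of degree $2^{O(T)}$. Feasibility is constant between their consecutive real zeros and poles, of which there are at most $2^{O(T)}$. ∎
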